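# Customized Local Differential Privacy at Trusted-Curator Accuracy on Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that solve a convex problem over a network may need to hide their objectives and constraints, each at its own privacy level. In the mechanism of Dobbe, Pu, Zhu, Ramchandran and Tomlin, every iteration adds to every agent's privacy loss. We give a mechanism whose entire transcript is purely differentially private and whose expected suboptimality is bounded by one term per agent. That term depends on the agent's own sensitivity, privacy level and local dimension. It has no dependence, even logarithmic, on the number of iterations, the number of agents or the condition number. When local dimensions are bounded, the error is within a constant factor of a lower bound that also holds for a trusted curator. The mechanism covers nonsmooth objectives and private constraints, and we apply it to optimal power flow.

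## I. Introduction

In energy and traffic networks, many participants optimize a common cost while each controls only a few variables. Their coordination messages can expose prices, capacities and habits. Noise limits this exposure, but privacy losses add up over messages, and large or badly conditioned networks need many messages.

Dobbe et al. [1] quantify this effect. If agent $i$ has sensitivity $\Theta_i$ and adds Laplace noise of scale $\sigma_i^k$ in iteration $k$, their main theorem gives the privacy level $\epsilon_i=\Theta_i\sum_{k\le K}1/\sigma_i^k$. For a $\rho_\phi$-strongly convex dual and iterates bounded by $G_i$, they pair it with the suboptimality bound $4\sum_i(G_i^2+\sigma_i^2)/(\rho_\phi^2K)$. With $\sigma_i=K\Theta_i/\epsilon_i$, no choice of $K$ brings this bound below
$$
\frac{8}{\rho_\phi^2}\Big(\sum_iG_i^2\Big)^{1/2}\Big(\sum_i\frac{\Theta_i^2}{\epsilon_i^2}\Big)^{1/2}. \tag{1}
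$$
We show that an agent need not pay for the difficulty of coordinating the network.

### Related Work

Huang et al. [2] and Han et al. [3] perturb messages to protect objectives and constraints, respectively. Hsu et al. [4] study dual decomposition under joint privacy. Later tracking methods have finite pure privacy loss over an infinite horizon [5], [6]. They assume smooth, strongly convex costs, and [6] protects affine changes of the cost. Kuru et al. [7] optimize the division of a pure privacy budget over accelerated gradient steps, with bounds that depend on the conditioning. Salgia et al. [8] use cutting planes for federated stochastic optimization, obtaining rates that are optimal up to logarithms under approximate privacy. With a trusted curator, the exponential mechanism [9] has an error that is free of conditioning [10].

The closest algorithmic work does not concern privacy. Dong et al. [11] combine centroid cuts with entropic barriers to minimize a sum of low-dimensional functions with nearly linearly many queries. Ghadiri et al. [12] bound a weighted total of these queries. We borrow this combination. Privacy, however, requires a bound for every agent separately, with noisy answers, and those query bounds contain logarithms of the network size and the accuracy.

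Our cuts are the affine pieces of Fitzpatrick functions of orders two and three [13]. We also use composition with adaptively chosen privacy parameters [14], and the norm-based Laplace noise and packing argument of Hardt and Talwar [15].

### Contributions

We reduce private network optimization to private *local* optimization. Let $d_i$ be the dimension of agent $i$'s local problem. Up to factors polylogarithmic in $d_i$, that agent contributes the error bound for solving its local problem once at privacy level $\epsilon_i/d_i$. The reduction holds for any adjacency relation.

Under the strong convexity hypothesis of [1], and for bounded $d_i$, it replaces (1) by
$$
O\Big(\frac1{\rho_\phi}\sum_i\frac{\Theta_i^2}{\epsilon_i^2}\Big).
$$
Without strong convexity or smoothness, it gives $O(\sum_i\Delta_i/\epsilon_i)$, where the sensitivity $\Delta_i$ can be small even when $\Theta_i$ is not. For bounded $d_i$, both rates are optimal up to a constant on every connected graph. To our knowledge, no earlier mechanism attains either rate uniformly over the conditioning and the network size.

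## II. Preliminaries and Problem Statement

There are $M\ge2$ agents on a connected graph. Agent $i$ owns a block $[v]_i\in\mathbb R^{n_i}$ of the variable $v$. Its neighborhood $\mathcal N_i$ contains $i$, and $z_i=E_iv\in\mathbb R^{d_i}$ lists the blocks in $\mathcal N_i$. Our upper bounds in fact allow arbitrary matrices $E_i$. Let $E$ stack the $E_i$ and let $d_{\max}=\max_id_i$. All norms are Euclidean.

**Problem II.1 (Distributed Optimization).**
$$
f^\star=\min_{z,v}\ \sum_{i=1}^Mf_i(z_i)\quad\text{s.t.}\quad z_i\in\mathbb C_i,\quad z_i=E_iv .
$$

The private data $\mathcal P_i=(f_i,\mathbb C_i)$ consist of a closed convex function and a nonempty closed convex set. The local dual function is $\phi_i(\mu)=\sup_{z\in\mathbb C_i}\{\langle\mu,z\rangle-f_i(z)\}$.

**Assumption II.2 (Public Bounds).** There are public $R_i,G_i>0$ such that, with $B_i=\{\mu:\|\mu\|\le R_i\}$:

- For every admissible $\mathcal P_i$ and $\mu\in B_i$, the supremum is attained at a point $g(\mathcal P_i,\mu)$ of norm at most $G_i$.
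- The instance has a solution $z^\star$ and a multiplier $\mu^\star$ such that $E^T\mu^\star=0$, $\mu_i^\star\in B_i$, and $z_i^\star$ attains $\phi_i(\mu_i^\star)$.

The second condition is used only for accuracy. The penalized cost is
$$
\tilde f_i(z)=\inf_{y\in\mathbb C_i}\{f_i(y)+R_i\|z-y\|\}=\max_{\mu\in B_i}\{\langle\mu,z\rangle-\phi_i(\mu)\},
$$
where the equality is the conjugacy rule for infimal convolution. For $E^T\mu=0$ and $z\in\operatorname{range}E$, define
$$
\mathcal S_{\rm d}(\mu)=\sum_i\phi_i(\mu_i)+f^\star,\qquad \mathcal S_{\rm p}(z)=\sum_i\tilde f_i(z_i)-f^\star .
$$
Both are nonnegative, and $\mathcal S_{\rm d}$ is the suboptimality used in [1]. If $f_i$ is $\rho_i$-strongly convex, then $\mathcal S_{\rm d}(\mu)\ge\sum_i\frac{\rho_i}2\|g(\mathcal P_i,\mu_i)-z_i^\star\|^2$. The primal gap controls infeasibility, since $\mathcal S_{\rm p}(z)\ge\sum_i(R_i-\|\mu_i^\star\|)\operatorname{dist}(z_i,\mathbb C_i)$.

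### A. Local Differential Privacy

Each agent chooses a symmetric adjacency relation $\mathcal P_i\sim\mathcal P_i'$.

**Definition II.3 (Customized Privacy).** A mechanism is $(\epsilon_1,\dots,\epsilon_M)$-differentially private if, for every $i$, replacing $\mathcal P_i$ by an adjacent $\mathcal P_i'$ changes the probability of each set of outputs by a factor of at most $e^{\epsilon_i}$.

For a distributed mechanism, we count all messages of all agents as output. This implies the definition in [1], which considers the messages of agent $i$.

## III. Main Results

### A. Differentially Private Distributed Optimization

An agent accesses its data only to answer a query $\mu\in B_i$ with an approximate local solution $z$. The *defect* of this answer at $x\in B_i$, and its maximum, are
$$
e(x)=\big[\phi_i(\mu)+\langle z,x-\mu\rangle-\phi_i(x)\big]_+,\qquad \bar e=\max_{x\in B_i}e(x)=\phi_i(\mu)+\tilde f_i(z)-\langle\mu,z\rangle .
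$$

**Definition III.1 (Private Local Solver).** Let $A_i>0$, $\alpha\in[1,2]$ and $\gamma\in(0,1]$. An $(A_i,\alpha,\gamma)$-solver takes $\mu\in B_i$ and $\eta>0$ and returns an $\eta$-differentially private answer. This answer must satisfy
$$
\mathbb E\exp\big(\eta\,(Y/A_i)^{1/\alpha}\big)\le2
$$
for $Y=\gamma\bar e$, and for $Y=e(x)$ at each fixed $x\in B_i$.

Section III-C constructs such solvers. All agents use the same $\alpha$ and $\gamma$. Let $c_0\in(0,1]$ be the absolute constant in fact (F3) of the Supplementary Material, and set
$$
L_i=20+\log\frac{d_i}{c_0\gamma},\qquad N_i=200d_iL_i,\qquad \omega_i=3A_i\Big(\frac{128N_iL_i}{\epsilon_i}\Big)^{\alpha},\qquad \Omega=\sum_iL_i\omega_i .
$$
Let $T\ge0$ be the least integer with $4^T\Omega\ge4\sum_iR_iG_i$.

For pairs $q=(\mu,z)$ and $q'=(\mu',z')$, write
$$
c(q)=\langle\mu,z\rangle,\qquad [q,q']=\langle\mu,z'\rangle+\langle\mu',z\rangle .
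$$
Let $\mathcal L$ be the subspace of tuples $(\mu_i,z_i)_i$ with $E^T\mu=0$ and $z\in\operatorname{range}E$. Then
$$
\sum_ic(q_i)=\sum_i[q_i,q_i']=0\qquad\text{for all }q,q'\in\mathcal L. \tag{2}
$$

The state of the algorithm is public. It consists of a point $p=(\hat\mu_i,\hat z_i)_i\in\mathcal L$, tolerances $w_i>0$, and convex models $F_i$ of the functions $\Phi_i(\mu,z)=\phi_i(\mu)+\tilde f_i(z)$ on $Q_i=B_i\times\mathbb R^{d_i}$. With $\tau_i=w_i/(20d_i)$, define the potential
$$
\Psi=\sum_i\Lambda_i,\qquad \Lambda_i=\tau_i\log\Big((c_0\gamma\tau_i)^{-d_i}\int_{Q_i}e^{([p_i,q]-F_i(q))/\tau_i}\,dq\Big).
$$
Let $\pi_i$ be the probability density proportional to this integrand, with mean $u_i$ and covariance $\Sigma_i$. Let $h_i$ maximize $|c(h)|$ subject to $h^T\Sigma_i^{-1}h\le1/900$, and put
$$
s_i=|c(h_i)|,\qquad U_i=\max_{q\in Q_i}\{[p_i,q]-F_i(q)\},\qquad r_i=U_i+c(u_i)-[p_i,u_i].
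$$

**Algorithm 1.** Initialize $p=0$ and $F_i(\mu,z)=R_i\|z\|-2R_iG_i$. For each phase $t=T,T-1,\dots,0$, set $w_i=4^t\omega_i$ for all $i$ and repeat the following steps.

1. Without increasing $\Psi$, move $p$ within $\mathcal L$ so that $\sum_i([p_i,u_i]-c(u_i))\le\sum_iw_i$.
2. If $r_i+s_i/2<2w_i$ for all $i$, end the phase. Otherwise select an agent $i$ violating this inequality, and set
$$\nu=w_i+\frac{s_i}4,\qquad \eta=\frac{\epsilon_i}{64N_i}\Big(\frac{\omega_i}{\nu}\Big)^{1/4}.$$
3. Let $\mu^\pm$ be the first components of $u_i\pm h_i$. Agent $i$ runs its solver at $(\mu^+,\eta)$ and $(\mu^-,\eta)$ with fresh randomness, and publishes the answers $z^+,z^-$.
4. Replace $F_i$ by the maximum of $F_i$ and the four cuts
$$\ell_{jk}(\mu,z)=\langle\mu-\mu^j,z^j\rangle+\langle\mu^j-\mu^k,z^k\rangle+\langle\mu^k,z\rangle-\nu,\qquad j,k\in\{+,-\}.$$
5. Multiply $w_i$ by $1+(w_i/\nu)^{1/4}/N_i$.

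After phase $0$, output $p=(\hat\mu,\hat z)$.

We call Steps 3–5 an *update* of agent $i$. Answers are relayed along the edges of the graph. All other choices follow fixed deterministic rules, so each node can reproduce the state and no node is trusted. The test in Step 2 reads no private data, and Step 5 raises the tolerance of an agent that is queried often.

**Lemma III.2 (Well-Posedness).** For every sequence of answers, $\Psi$ has a minimizer over $p\in\mathcal L$, and this minimizer is a valid choice in Step 1. Moreover, $\|\hat\mu_i\|<R_i$ throughout, and all queries lie in $B_i$.

### B. Privacy Analysis

**Theorem III.3 (Local Differential Privacy).** For every sequence of answers, the updates of agent $i$ satisfy
$$
\sum_{\text{updates of }i}(\omega_i/\nu)^{1/4}\le32N_i. \tag{3}
$$
The whole transcript of Algorithm 1 is $(\epsilon_1,\dots,\epsilon_M)$-differentially private, however many updates occur.

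All proofs omitted from this section are in the Supplementary Material.

### C. Sensitivity Calculation

We use the sensitivity of [1], restricted to $B_i$, and a sensitivity of values:
$$
\Theta_i=\sup_{\mathcal P_i\sim\mathcal P_i',\ \mu\in B_i}\|g(\mathcal P_i,\mu)-g(\mathcal P_i',\mu)\|,\qquad \Delta_i=\sup_{\mathcal P_i\sim\mathcal P_i'}\ \operatorname*{osc}_{\|z\|\le G_i}(\tilde f_i-\tilde f_i').
$$
Here $\operatorname{osc}$ is the maximum minus the minimum. Either quantity may be replaced by a positive upper bound.

**Lemma III.4 (Value Sensitivity).** We always have $\Delta_i\le2R_i\Theta_i$. Suppose that adjacent constraint sets are within Hausdorff distance $h$, and that on their union the costs are $\kappa$-Lipschitz and differ by at most $a$. Then $\Delta_i\le2a+2(\kappa+R_i)h$.

For example, take $f_i=\rho\|z\|^2/2$ and rotate the segment $[-1,1]\times\{0\}$ by a small angle $h$. If $0<\rho\le R_i\sin h$, the query $(0,R_i)$ shows that $\Theta_i\ge1$, whereas $\Delta_i\le4R_ih$.

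**Lemma III.5 (Local Solvers).**

(a) Sampling $z$ from $\{\|z\|\le G_i\}$ with density proportional to $\exp(-\eta(\tilde f_i(z)-\langle\mu,z\rangle)/\Delta_i)$ is a $(2d_i\Delta_i,1,1)$-solver.

(b) Returning $g(\mathcal P_i,\mu)+\delta$, where $\delta$ has density proportional to $\exp(-\eta\|\delta\|/\Theta_i)$, is an $(8\sqrt{d_i}R_i\Theta_i,1,1/d_{\max})$-solver.

(c) If $\phi_i$ is $m_i$-strongly convex on $B_i$, the mechanism in (b) is also an $(8d_i\Theta_i^2/m_i,2,1/d_{\max})$-solver.

### D. Convergence Properties

Three lemmas describe the potential.

**Lemma III.6 (Validity).** There is a random variable $X\ge0$ with $\mathbb EX\le\Omega/20$ such that, at all times,
$$
\Psi\ge-X,\qquad \mathcal S_{\rm d}(\hat\mu)+\gamma\mathcal S_{\rm p}(\hat z)\le\sum_iU_i+X .
$$

**Lemma III.7 (Progress).** Whatever the answers are, an update of agent $i$ lowers $\Psi$ by at least $\tau_i/10$, with $\tau_i$ taken before the update.

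**Lemma III.8 (Start of a Phase).** At the start of phase $T$, $\Psi\le4^T\Omega$. At the start of a phase $t<T$, $\Psi\le\sum_i(U_i+s_i/2)+4^t\Omega$, with $U_i,s_i$ taken at the end of phase $t+1$.

**Theorem III.9 (Suboptimality).** Under Assumption II.2, Algorithm 1 terminates almost surely, and
$$
\mathbb E\big[\mathcal S_{\rm d}(\hat\mu)+\gamma\mathcal S_{\rm p}(\hat z)\big]\le\Omega=3\sum_{i=1}^ML_iA_i\Big(\frac{25600\,d_iL_i^2}{\epsilon_i}\Big)^{\alpha}.
$$
The numbers $K_i$ of updates satisfy $\sum_i(\omega_i/d_i)\,\mathbb EK_i\le1000(T+1)\Omega$.

*Proof.* In phase $t$, an update of agent $i$ lowers $\Psi$ by at least $4^t\omega_i/(200d_i)$. Since $\Psi\ge-X$ and $X$ is almost surely finite, every phase ends.

Step 5 raises $L_iw_i$ by at most $L_iw_i/N_i=\tau_i/10$. By Lemma III.7, $\Psi+\sum_iL_iw_i$ therefore never increases within a phase. Let $\Psi_t$ be the potential at the start of phase $t$, and let $W_t$ be the value of $\sum_iL_iw_i$ at its end. Then
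$$
W_t\le X+\Psi_t+4^t\Omega .
$$
At the end of phase $t$, Steps 1 and 2 give
$$
\sum_i(U_i+s_i/2)\le3\sum_iw_i\le\tfrac3{20}W_t. \tag{4}
$$
Put $W_{T+1}=0$. Lemma III.8 gives $\Psi_t\le\frac3{20}W_{t+1}+4^t\Omega$, and hence
$$
W_t\le X+\tfrac3{20}W_{t+1}+2\cdot4^t\Omega .
$$
Downward induction yields $W_t\le2X+5\cdot4^t\Omega$. By (4) and Lemma III.6, the final error is at most $1.3X+0.75\Omega$, whose expectation is at most $\Omega$.

The total decrease of $\Psi$ in phase $t$ is at most $\Psi_t+X\le4\cdot4^t\Omega+2X$. Dividing by $4^t/200$, taking expectations and summing over $t$ gives the bound on the $K_i$. ∎

For identical agents, the average expected number of updates is $O(d_iL_i(T+1))$. Substituting Lemma III.5 gives the explicit trade-offs.

**Corollary III.10 (Privacy–Suboptimality Trade-off).** There is an absolute constant $C$ such that, for all $\epsilon_1,\dots,\epsilon_M>0$, the three solvers give $(\epsilon_1,\dots,\epsilon_M)$-differentially private transcripts with, respectively,
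$$
\begin{aligned}
\text{(a)}\quad&\mathbb E[\mathcal S_{\rm d}+\mathcal S_{\rm p}]\le C\sum_i d_i^2\log^3(2d_i)\,\frac{\Delta_i}{\epsilon_i},\\
\text{(b)}\quad&\mathbb E\,\mathcal S_{\rm d}\le C\log^3(2d_{\max})\sum_i d_i^{3/2}\,\frac{R_i\Theta_i}{\epsilon_i},\\
\text{(c)}\quad&\mathbb E\,\mathcal S_{\rm d}\le C\log^5(2d_{\max})\sum_i d_i^{3}\,\frac{\Theta_i^2}{m_i\epsilon_i^2}.
\end{aligned}
$$
Only (c) assumes strong convexity, namely that of $\phi_i$ on $B_i$.

### E. A Lower Bound

**Theorem III.11 (Lower Bound).** Fix a connected graph, block sizes $n_i\ge1$, levels $\epsilon_i\in(0,1]$ and numbers $\Theta_i,R>0$. Let $k=\max_i|\mathcal N_i|$. There is a family of strongly convex quadratic instances with sensitivities $\Theta_i$, satisfying Assumption II.2 with $R_i=R$, on which every $(\epsilon_1,\dots,\epsilon_M)$-differentially private output $\hat\mu$ with $E^T\hat\mu=0$ has worst-case error
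$$
\mathbb E\,\mathcal S_{\rm d}\ge\frac{R}{2^{13}\sqrt k}\sum_i\frac{n_i\Theta_i}{\epsilon_i}.
$$
For each $m>0$ with $mR\ge\sqrt k\max_in_i\Theta_i/\epsilon_i$, there is also such a family with $m$-strongly convex $\phi_i$ and worst-case error
$$
\mathbb E\,\mathcal S_{\rm d}\ge\frac1{2^{14}m}\sum_i\frac{n_i^2\Theta_i^2}{\epsilon_i^2}.
$$
Both bounds apply to a curator who sees all the data.

By Lemma III.4, taking $\Theta_i=\Delta_i/(2R)$ gives the corresponding bound for value sensitivity. Since $k\le d_{\max}$, all three parts of Corollary III.10 are minimax optimal up to a constant when $d_{\max}$ is bounded, for common $R$ and $m$ in the stated ranges.

## IV. Application: Distributed Optimal Power Flow

In the simplified power flow problem of [1], resource $i$ chooses a scalar injection. It has a private price multiplying a quadratic cost, and a private capacity interval. A central node enforces the line limits. In [1], that node also holds the prices, which makes its local problem strongly convex.

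Corollary III.10(a) removes this need. Suppose that loads and line limits are public, capacities lie in $[-G,G]$, prices lie in $[0,P]$, and the resources' multipliers are bounded by $R$. Give the central node zero cost, the line limits and the public box. It can answer exactly, so its constant $A_0$ may be taken arbitrarily small.

Each resource has $d_i=1$. If it hides price changes of size $a_i$ and capacity changes of size $b_i$, Lemma III.4 gives
$$
\mathbb E[\mathcal S_{\rm d}+\mathcal S_{\rm p}]=O\Big(\sum_i\frac{G^2a_i+(PG+R)b_i}{\epsilon_i}\Big)
$$
with an absolute constant. This remains valid when capacities bind, in which case $\phi_i$ has affine pieces and is not strongly convex.

## V. Sharing the Privacy Budget

Each bound in Corollary III.10 has the form $\sum_i\beta_i\epsilon_i^{-\alpha}$ with public $\beta_i$. An operator can divide a suboptimality target into positive shares $x_i$, proportionally or by the pricing rules discussed in [1]. Agent $i$ then obtains $\epsilon_i=(\beta_i/x_i)^{1/\alpha}$. The agents do not have to agree on a horizon.

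## VI. Conclusions and Future Work

For bounded local dimension, customized local privacy has the same minimax error as a trusted curator, up to a constant. Three limitations remain. The upper and lower bounds differ polynomially in the local dimension. The numerical constants are large. Finally, Step 1 is a network-wide convex computation on public data, and we have not bounded its running time.

## Supplementary Material

We omit the index $i$ when only one agent is involved.

### A. Facts on Log-Concave Densities

**(F1)** Let $V:\mathbb R^n\to[0,\infty]$ be convex with $\min V=0$. Under the probability density proportional to $e^{-V/\tau}$, we have $\mathbb Ee^{\beta V/\tau}\le(1-\beta)^{-n}$ for $0\le\beta<1$. To see this, place the minimizer at the origin, use $(1-\beta)V(x)\ge V((1-\beta)x)$, and change variables.

**(F2)** Let $\pi$ be log-concave with mean $u$ and covariance $\Sigma$, and suppose $(q-u)^T\Sigma^{-1}(q-u)\le1/100$. Then every closed halfspace containing $q$ has probability at least $1/e-1/10$. Indeed, a standardized one-dimensional log-concave variable is nonnegative with probability at least $1/e$, and its density is at most $1$ [16].

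**(F3)** There is an absolute $c_0\in(0,1]$ such that every closed convex $\psi:\mathbb R^d\to\mathbb R\cup\{\infty\}$ with $0<\int e^{-\psi}<\infty$ satisfies $\int e^{-\psi}\int e^{-\psi^*}\ge c_0^d$. Here $\psi^*$ is the convex conjugate. This functional reverse Santaló inequality, which extends a result of Klartag and Milman, is proved in the last section of [17]. It requires no symmetry.

For a state of the algorithm, put
$$
V=F-[p,\cdot\,]+U,\qquad Z=\int_Qe^{-V/\tau}.
$$
Then $\min V=0$ and $\Lambda=U+\tau\log(Z/(c_0\gamma\tau)^d)$.

Write $c(q)=\frac12q^TJq$, where $J$ swaps the two components, so $|\det J|=1$. By the definition of $s$, $\|\Sigma^{1/2}J\Sigma^{1/2}\|=1800s$, and thus $\det\Sigma\le(1800s)^{2d}$. The entropy of $\pi$ is $\log Z+\mathbb EV/\tau\ge\log Z$. It is at most the Gaussian entropy $\frac12\log\det(2\pi e\Sigma)$. Therefore
$$
Z\le(e^{11}s)^d. \tag{5}
$$

### B. Proof of Theorem III.3

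In an update, let $x=(w/\nu)^{1/4}/N\in(0,1]$ and $w'=w(1+x)$. Since $1-(1+x)^{-1/4}\ge x/8$ on $[0,1]$,
$$
\nu^{-1/4}\le8N\big(w^{-1/4}-w'^{-1/4}\big).
$$
Over phase $t$, this telescopes to at most $8N(4^t\omega)^{-1/4}$. As $\sum_{t\ge0}4^{-t/4}<4$, we obtain (3). Hence the parameters $\eta$ of all answers of agent $i$ sum to at most $\epsilon_i$ on every transcript.

Now compare two inputs that are adjacent at agent $i$. Earlier answers determine the next speaker, its query and $\eta$. The conditional likelihood ratio of the next answer is at most $e^\eta$ if $i$ speaks, and is $1$ otherwise. Every finite prefix thus has likelihood ratio at most $e^{\epsilon_i}$. The monotone class theorem extends the privacy inequality to all transcript events. All other messages, and the output, are functions of the answers. ∎

### C. Proofs of Lemmas

*Proof of Lemma III.2.* We argue by induction on the updates. If all earlier queries lie in $B$, each cut is at most $R\|z\|$ plus a constant on $Q$. So $F-R\|z\|$ is bounded, and $\Lambda$ differs by a bounded function of $p$ from
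$$
\tau\log\int_Be^{\langle\hat z,\mu\rangle/\tau}d\mu+\tau\log\int_{\mathbb R^d}e^{(\langle\hat\mu,z\rangle-R\|z\|)/\tau}dz .
$$
Both terms are bounded below. The first tends to infinity with $\|\hat z\|$. The second is finite exactly when $\|\hat\mu\|<R$, and tends to infinity as $\|\hat\mu\|\uparrow R$. Hence $\Psi$ attains its minimum over $\mathcal L$ in its open domain, and $p$ never leaves that domain.

At the minimizer, differentiation gives $\sum_i[u_i,q_i]=0$ for all $q\in\mathcal L$. This means $u\in\mathcal L$, so the left side in Step 1 vanishes by (2). Finally, (F2) and separation show that $u\pm h$ and $u\pm3h$ lie in $Q$. In particular $\mu^\pm\in B$. ∎

*Proof of Lemma III.4.* The point $g(\mathcal P,\mu)$ is a subgradient of $\phi$ at $\mu$. Integrating along segments from the origin shows that $\phi-\phi'$ is within $R\Theta$ of a constant on $B$. By the maximum formula for $\tilde f$, the difference $\tilde f-\tilde f'$ is also within $R\Theta$ of a constant.

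For the second claim, replace $y\in\mathbb C$ in the infimum formula by a point of $\mathbb C'$ within distance $h$, and conversely. This gives $|\tilde f-\tilde f'|\le a+(\kappa+R)h$. ∎

*Proof of Lemma III.5.* (a) For adjacent data, the logarithm of the ratio of the unnormalized densities ranges over an interval of length at most $\eta$. The logarithm of the ratio of the normalizers lies in the same interval, which proves privacy.

The density is proportional to $e^{-\eta\bar e/\Delta}$. As a function of $z$, $\bar e$ is convex and nonnegative, and it vanishes at $g(\mathcal P,\mu)$, which lies in the sampling ball. By (F1),
$$
\mathbb E\exp\big(\eta\bar e/(2d\Delta)\big)\le(1-1/(2d))^{-d}\le2 .
$$
Since $e(x)\le\bar e$, the claim follows.

(b), (c) Privacy follows from the triangle inequality. With $\sigma=\Theta/\eta$, the noise has the moment generating functions
$$
\mathbb Ee^{\langle y,\delta\rangle}=(1-\sigma^2\|y\|^2)^{-(d+1)/2},\qquad \mathbb Ee^{b\|\delta\|}=(1-\sigma b)^{-d}.
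$$
For a unit vector $y$, the first gives $\mathbb E\exp(|\langle y,\delta\rangle|/(2\sqrt d\sigma))\le8/3$. By Jensen's inequality and the second formula, both $\zeta=|\langle y,\delta\rangle|$ and $\zeta=\|\delta\|/\sqrt d$ satisfy
$$
\mathbb E\exp\big(\eta\zeta/(4\sqrt d\,\Theta)\big)\le2 .
$$
The subgradient inequality gives $e(x)\le[\langle\delta,x-\mu\rangle-\frac m2\|x-\mu\|^2]_+$, with $m=0$ in (b). As $\gamma\le1/d$, each $Y$ in Definition III.1 is at most $2R\zeta$ for one of these $\zeta$. In (c), it is also at most $\zeta^2/(2m)$. These bounds give the stated constants. ∎

*Proof of Lemma III.6.* **The noise.** For an update, let $e^\pm$ be the defects of the two answers, and consider the six variables
$$
e^\pm(\mu^\star),\qquad \gamma\bar e^{\,\pm},\qquad e^\pm(\mu^\mp).
$$
Let $X_i$ be the sum of $(Y-\nu/3)_+$ over these variables $Y$ and over all updates of agent $i$. Put $X=\sum_iX_i$.

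Condition on the history before an update, which fixes $\nu$, $\eta$ and $\mu^\pm$. Put $\lambda=(\nu/\omega)^{1/4}\ge1$. The parameter choices give
$$
\eta\big(\nu/(3A)\big)^{1/\alpha}=2L\lambda^{4/\alpha-1}\ge2L\lambda .
$$
By Markov's inequality, $\Pr(Y>y\nu/3)\le2e^{-2L\lambda\sqrt y}$ for $y\ge1$. Integrating, and using $2L\lambda\ge40$, gives $\mathbb E(Y-\nu/3)_+\le\nu e^{-2L\lambda}/6$. The conditional expected contribution of the update is therefore at most
$$
\omega\lambda^4e^{-2L\lambda}\le\frac{\omega e^{-2L}}{\lambda}\le\frac{\omega}{32N\lambda}.
$$
Here we used that $\lambda^5e^{-2L\lambda}$ decreases on $[1,\infty)$ and that $e^{2L}\ge e^{20}dL$. Summing with (3) gives $\mathbb EX_i\le\omega_i$, and so $\mathbb EX\le\Omega/20$. This argument does not assume termination.

**The models.** By the definition of the defects and the inequality $\langle\mu^k,z\rangle\le\phi(\mu^k)+\tilde f(z)$,
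$$
\ell_{jk}(\mu,z)\le\Phi(\mu,z)+e^j(\mu)+e^k(\mu^j)-\nu\qquad\text{on }Q.
$$
Note that $e^j(\mu^j)=0$. The initial model is convex and is at most $\Phi$, because $\phi$ is $G$-Lipschitz on $B$ and $\tilde f(z)\ge R\|z\|-\max_B\phi$. Since the cuts are affine, for every $q_0=(\mu^\star,z_0)$ and $q\in Q$ we have, at all times,
$$
F\big((1-\gamma)q_0+\gamma q\big)\le(1-\gamma)\Phi(q_0)+\gamma\Phi(q)+X_i. \tag{6}
$$

**The potential.** Extend $\phi$ by $+\infty$ outside $B$. For $\theta>0$, the function $\psi(x)=(\phi(\hat\mu+x)-\langle\hat z,\hat\mu+x\rangle)/\theta$ has conjugate
$$
\psi^*(y)=\frac{\tilde f(z)-\langle\hat\mu,z\rangle+c(p)}{\theta},\qquad z=\hat z+\theta y .
$$
Thus (F3) gives
$$
\int_Qe^{([p,q]-\Phi(q))/\theta}dq\ge(c_0\theta)^de^{c(p)/\theta}. \tag{7}
$$
Let $q^\star=(\mu^\star,z^\star)$, so that $\Phi(q^\star)=c(q^\star)$. Restrict the integral defining $\Lambda$ to the points $(1-\gamma)q^\star+\gamma q$ with $q\in Q$. This substitution has Jacobian $\gamma^{2d}$. Applying (6), and then (7) with $\theta=\tau/\gamma$, gives
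$$
\Lambda_i\ge(1-\gamma)\big([p_i,q_i^\star]-c(q_i^\star)\big)+\gamma c(p_i)-X_i .
$$
Summing and using (2) gives $\Psi\ge-X$.

**The error.** Let $z_0=g(\mathcal P,\hat\mu)$, and let $x\in B$ attain the maximum defining $\tilde f(\hat z)$. Apply (6) with $q_0=(\mu^\star,z_0)$ and $q=(x,z_0)$. Since $\langle\hat\mu,z_0\rangle-\tilde f(z_0)=\phi(\hat\mu)$, the definition of $U_i$ gives
$$
U_i\ge\phi_i(\hat\mu_i)+(1-\gamma)\big(\langle\mu_i^\star,\hat z_i\rangle-\phi_i(\mu_i^\star)\big)+\gamma\tilde f_i(\hat z_i)-X_i .
$$
Sum over $i$, using $\sum_i\langle\mu_i^\star,\hat z_i\rangle=0$ and $\sum_i\phi_i(\mu_i^\star)=-f^\star$. ∎

*Proof of Lemma III.7.* If $c(h)=s$, direct substitution gives
$$
\ell_{++}(u+h)+\ell_{--}(u-h)=2c(u)+2s-2\nu .
$$
If $c(h)=-s$, the terms containing $z^\pm$ cancel in
$$
\ell_{+-}(u+3h)+\ell_{-+}(u-3h)=2c(u)+6s-2\nu .
$$
In both cases the two evaluation points average to $u$. So one of these cuts $\ell$, at its evaluation point $q_1$, satisfies
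$$
\ell(q_1)-[p,q_1]+U\ge r+s-\nu\ge w,
$$
where the last step uses $r+s/2\ge2w$.

By (F2), the affine function $\ell-[p,\cdot\,]+U$ is at least $w=20d\tau$ with $\pi$-probability at least $1/e-1/10$. By (F1) with $\beta=1/2$, the probability that $V>16d\tau$ is at most $4^de^{-8d}<1/100$. Let $F'$ be the new model and put $V'=F'-[p,\cdot\,]+U$, keeping the old $U$. Then $V'\ge V$ everywhere, and $V'\ge V+4\tau$ with probability at least $1/4$.

Step 5 changes $\tau$ to $\tau'=\tau(1+x)$, where $x=(w/\nu)^{1/4}/N$. In particular $(1+x)^{2d}\le1.001$. Let $Z'=\int_Qe^{-V'/\tau'}$ and $\beta=1-\tau/\tau'$. Using (F1) and $e^{\beta V/\tau}\ge1$,
$$
\frac{Z'}Z=\mathbb E_\pi\big[e^{\beta V/\tau}e^{-(V'-V)/\tau'}\big]\le(1+x)^{2d}-\frac{1-e^{-3}}4\le e^{-1/5}.
$$
Put $H=\log(Z/(c_0\gamma\tau)^d)$. Then $\Lambda=U+\tau H$, and the new value satisfies $\Lambda'\le U+\tau'(H-1/5)$.

By (5) and $s\le4\nu$, we have $H\le d(L-4+\log(\nu/w))$. Since $y^{-1/4}\log y\le4$ for $y\ge1$, it follows that $xH\le dL/N=1/200$. Therefore
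$$
\Lambda'-\Lambda\le\tau xH-\tau/5\le-\tau/10 .\qquad∎
$$

*Proof of Lemma III.8.* Let $v_d\le(2\pi e/d)^{d/2}$ be the volume of the unit ball. Initially, the integral in $\Lambda$ equals $e^{2RG/\tau}v_d^2\,d!\,\tau^d$, and $v_d^2d!\le e^{3d}$. So $\Lambda\le2RG+d\tau L=2RG+Lw/20$. The choice of $T$ gives the first claim.

At a later change of phase, $p$ and $F$ stay fixed, while $\tau$ drops to $\tau'=4^t\omega/(20d)$. The integral $Z$ can only decrease. By (5), and by $\log y\le y$ at $y=s/(2d\tau')$, the new value of $\Lambda$ is at most
$$
U+d\tau'\Big(11+\log\frac{s}{c_0\gamma\tau'}\Big)\le U+\frac s2+d\tau'L=U+\frac s2+\frac{4^tL\omega}{20}.
$$
Summing over the agents gives the second claim. ∎

### D. Proof of Theorem III.11

Put $b_i=\Theta_i\lfloor n_i/\epsilon_i\rfloor\ge n_i\Theta_i/(2\epsilon_i)$. The private parameter of agent $i$ is $a_i\in\mathbb R^{n_i}$ with $\|a_i\|\le b_i$. Two parameters are adjacent if their distance is at most $\Theta_i$. For public numbers $\lambda_i\ge\sqrt k\,b_i/R$, let $\mathbb C_j=\mathbb R^{d_j}$ and
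$$
f_j(z_j)=\sum_{i\in\mathcal N_j}\frac1{2\lambda_i}\big\|[z_j]_i-\mathbf 1_{\{i=j\}}a_i\big\|^2 .
$$
Block $i$ of $g(\mathcal P_j,\mu)$ is $\lambda_i[\mu]_i+\mathbf 1_{\{i=j\}}a_i$. So the sensitivity is $\Theta_j$, and $g$ is uniformly bounded on $B_j$.

With $k_i=|\mathcal N_i|\ge2$, the solution and multiplier are
$$
[v^\star]_i=\frac{a_i}{k_i},\qquad [\mu_j^\star]_i=\Big(\frac1{k_i}-\mathbf 1_{\{i=j\}}\Big)\frac{a_i}{\lambda_i}.
$$
Hence $\|\mu_j^\star\|\le R$. From an output $\hat\mu$, form the estimates $\hat a_i=-\lambda_i[\hat\mu_i]_i/(1-1/k_i)$. Expanding the quadratic dual gives
$$
\mathcal S_{\rm d}(\hat\mu)=\sum_j\sum_{i\in\mathcal N_j}\frac{\lambda_i}2\big\|[\hat\mu_j-\mu_j^\star]_i\big\|^2\ge\sum_i\frac{\|\hat a_i-a_i\|^2}{8\lambda_i}.
$$

Draw the $a_i$ independently and uniformly from maximal $b_i/8$-separated subsets of their balls. By comparison of volumes, the $i$th set has at least $8^{n_i}$ points.

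Fix all parameters except $a_i$. Each value of $a_i$ is within $\lfloor n_i/\epsilon_i\rfloor$ adjacency steps of $0$. Its output law is therefore at most $e^{n_i}$ times the law at $0$. The open balls of radius $b_i/16$ around the packing points are disjoint, so
$$
\Pr\big(\|\hat a_i-a_i\|<b_i/16\big)\le(e/8)^{n_i}\le\tfrac12 .
$$
Thus $\mathbb E\|\hat a_i-a_i\|^2\ge b_i^2/512$, and some instance has $\mathbb E\,\mathcal S_{\rm d}\ge\sum_ib_i^2/(2^{12}\lambda_i)$. Taking $\lambda_i=\sqrt k\,b_i/R$ proves the first bound, and taking $\lambda_i=m$ proves the second. ∎
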